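# Multiple covering and fault-tolerant plant location on trees and totally-balanced matrices

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Covering problems with a totally-balanced matrix, among them the classical location problems on trees, are solved greedily when each client needs one facility. We consider arbitrary integer demands and nonnegative costs. The covering problem then becomes strongly NP-hard on trees with three leaves. The fault-tolerant plant location and p-median problems are strongly NP-hard on trees, even with equal demands.

For every totally-balanced matrix, a fractional solution can be rounded at expected cost factor $1+\varepsilon$ so that no constraint loses more than $O(\varepsilon^{-1}\log(2/\varepsilon))$ units. Together with an exact algorithm for bounded demands, this gives a randomized $(2+\varepsilon)$-approximation in polynomial time for fixed $\varepsilon$. On trees, with (0,1)-variables or polynomially bounded demands, we obtain a quasi-polynomial time approximation scheme, whereas the problem is APX-hard for totally-balanced matrices in general. Without upper bounds on the variables, the worst integrality gap lies between $e/(e-1)$ and $13/4$.

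KEY WORDS & PHRASES: *location theory, multiple covering, fault tolerance, totally-balanced matrices, approximation algorithms, NP-hardness*

## 1. INTRODUCTION

A company that supplies clients along a road network may have to promise some of them more than one facility, for instance as a protection against breakdowns. Call the number of facilities promised to a client its *demand*. In the *multiple covering problem* each facility has a service radius, and all demands must be met at least cost. In the *multiple operating problem* a shortage is allowed, at a penalty per missing unit. In the *fault-tolerant plant location problem* a client with demand $b$ is connected to its $b$ nearest open facilities, and the sum of opening and transportation costs is minimized.

When the network is a tree, all three are integer programs

$$(1.1)\qquad \min\Big\{\sum_{j=1}^m c_jx_j \;\Big|\; \sum_{j=1}^m a_{ij}x_j\ge b_i\ (i=1,\dots,n),\quad 0\le x\le u,\quad x \text{ integer}\Big\}$$

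with a totally-balanced (0,1)-matrix $A=(a_{ij})$. Here $c\ge0$, the $b_i$ are nonnegative integers, and each $u_j$ is a nonnegative integer or $\infty$. We write OPT for the optimal value, LP for the value of the linear relaxation, and $\beta$ for the largest demand.

KOLEN [11] solved the three location problems for unit demands. His method rests on the greedy algorithm of HOFFMAN, KOLEN & SAKAROVITCH [10], which solves (1.1) if there are no upper bounds and the demands are nonincreasing in a suitable order of the rows. After complementing the variables, the dual form of that algorithm also handles equal costs; see the survey by KOLEN & TAMIR [12]. We ask what remains of this theory when both demands and costs are arbitrary.

We know of no earlier hardness result for this problem. The best general guarantee known to us is the unspecified constant factor that follows from the quasi-uniform sampling of VARADARAJAN [15], as extended to multiple covering by BANSAL & PRUHS [4]. Fault-tolerant plant location has constant factor approximations in every metric; see for example BYRKA, SRINIVASAN & SWAMY [6]. HAJIAGHAYI, HU, LI, LI & SAHA [9] solved the fault-tolerant p-median problem in polynomial time on paths and on hierarchically well separated trees.

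Section 2 puts the location problems in the form (1.1).

Section 3 contains the algorithms. For any totally-balanced matrix we solve (1.1) in time $(m+1)^\beta$ times a polynomial. Our main tool is a rounding theorem, proved in the Appendix: at expected cost $(1+\varepsilon)\mathrm{LP}$, every demand can be met up to a constant that depends only on $\varepsilon$. The two results combine to a randomized $(2+\varepsilon)$-approximation. On trees we reach the factor $1+\varepsilon$ in quasi-polynomial time, if the variables are (0,1) or the demands are polynomially bounded.

Section 4 gives examples that limit what can be improved. They prove strong NP-hardness on trees, including the fault-tolerant p-median problem. Under the strong exponential time hypothesis (SETH), the exponent $\beta$ is optimal up to an additive constant. General totally-balanced matrices admit no polynomial approximation scheme unless P = NP, and no quasi-polynomial one unless NP has quasi-polynomial algorithms. So with arbitrary demands, total balance no longer accounts for everything that can be done on a tree.

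Section 5 treats the dual problem when there are no upper bounds. We show that $\mathrm{OPT}\le\frac{13}{4}\mathrm{LP}$. If every demand is either one or large, the worst ratio tends to $e/(e-1)$.

We do not decide whether trees admit a polynomial time approximation scheme, nor do we determine the best approximation factor for totally-balanced matrices.

## 2. PROBLEM FORMULATION

A (0,1)-matrix is *totally balanced* if no submatrix is the incidence matrix of a cycle of length at least three. By [10], this holds if and only if the rows and columns can be ordered so that

$$(2.1)\qquad i<i',\quad j<j',\quad a_{ij}=a_{ij'}=a_{i'j}=1\quad\Longrightarrow\quad a_{i'j'}=1 .$$

Such an order can be found in polynomial time, and we always assume it. We identify a row with the set of columns in which it has a one. Then (2.1) says that *the rows containing $j$, restricted to the columns after $j$, form an increasing chain*. Deleting rows or columns, or repeating a column, preserves (2.1).

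Let $T$ be a tree with positive edge lengths and distance function $d$. Give row $i$ a vertex $v_i$ and a radius $\rho_i$, and give column $j$ a vertex $s_j$ and a radius $r_j$. We call $A$ a *tree matrix* if

$$(2.2)\qquad a_{ij}=1\iff d(v_i,s_j)\le\rho_i+r_j .$$

The representation is taken to be part of the input. TAMIR [14] proved that tree matrices are totally balanced.

Moving a row or column to the end of a new pendant edge of length $L$, and adding $L$ to its radius, does not change $A$. Negative radii may therefore be allowed. Unit columns can also be appended to a tree matrix. Indeed, after every row has been moved in this way with $L$ large, a column at $v_i$ with radius $-\rho_i$ belongs to row $i$ only.

The multiple covering problem is (1.1) for a tree matrix with all $\rho_i=0$ and all $r_j\ge0$. The operating problem has an additional unit column for each client, with the penalty as its cost.

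In the fault-tolerant plant location problem each site can be opened once. Client $i$ pays its weight $w_i\ge0$ times the sum of the distances to its $b_i$ nearest open sites. Let $0=\rho_{i1}<\dots<\rho_{it}$ list zero and the distances from $v_i$ to the sites, and let $N_{ik}$ count the open sites within distance $\rho_{ik}$ of $v_i$. Feasibility means $N_{it}\ge b_i$, and the client then pays

$$(2.3)\qquad w_i\sum_{k<t}(\rho_{i,k+1}-\rho_{ik})\,(b_i-N_{ik})^+ ,$$

where $y^+=\max(0,y)$. So we introduce a row with radius $\rho_{ik}$ and demand $b_i$ for each pair $(i,k)$. For $k<t$ this row receives a unit column with cost $w_i(\rho_{i,k+1}-\rho_{ik})$. The result is an instance of (1.1) with a tree matrix and polynomially bounded demands. This formulation appears in [11] for unit demands, where it is attributed to Tamir, and a version for general demands is used in [9].

The *fault-tolerant p-median problem* has the same transportation costs and no opening costs, and exactly $p$ sites must be opened.

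## 3. ALGORITHMS

Throughout this section (1.1) is assumed to be feasible.

### 3.1. Bounded demands

We fix the variables from last to first and split the remaining problem into components. For unit demands this is the decomposition used by CAPELLI [7] to count satisfying assignments.

Two rows are *$j$-adjacent* if they share a column with index at most $j$. The terms *$j$-connected* and *$j$-component* refer to this adjacency.

**LEMMA 3.1.** *Let $I$ be a $j$-connected set of rows with last row $h$. If a column $k>j$ belongs to a row of $I$, then it belongs to row $h$.*

**PROOF.** Let $k$ belong to $i_0\in I$, and let $i_0,i_1,\dots,i_r=h$ be a shortest path in $I$. Choose a column $j_t\le j$ common to $i_{t-1}$ and $i_t$.

Suppose that $i_t$ is smaller than both of its neighbors on the path. By (2.1), the larger of the columns $j_t,j_{t+1}$ belongs to both neighbors, so the path can be shortened. Hence there is no such $t$. Since the path ends in its largest row, it is increasing.

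Now (2.1), applied to the rows $i_{t-1}<i_t$ and the columns $j_t<k$, passes column $k$ from each row of the path to the next. □

**THEOREM 3.2.** *If $A$ is totally balanced, then (1.1) can be solved in time $(m+1)^\beta$ times a polynomial in $\beta$ and the input length.*

**PROOF.** Suppose that $x_{j+1},\dots,x_m$ have been fixed. A row is *active* if its remaining demand $b_i-\sum_{k>j}a_{ik}x_k$ is positive. A *state* is a triple $(j,I,b')$, where $I$ is a $j$-component of the active rows for some such partial solution and $b'$ lists the remaining demands on $I$.

Let $V(j,I,b')$ be the least cost of meeting $b'$ with the columns $1,\dots,j$. Then $V(0,I,b')=\infty$. Different components use disjoint sets of unfixed columns, so

$$V(j,I,b')=\min_{0\le t\le\min(u_j,\beta)}\Big\{c_jt+\sum V(j-1,I',b'')\Big\}.$$

The sum runs over the $(j-1)$-components $I'$ of the rows of $I$ that stay active when $x_j=t$, with their new remaining demands $b''$. These triples are again states. OPT is the sum of $V$ over the states with $j=m$. We evaluate the recursion and store each value, so it suffices to count the states.

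Let $(j,I,b')$ arise from the partial solution $x$, and let $h$ be the last row of $I$. Obtain $x'$ from $x$ by setting the variables outside row $h$ to zero. Since $h$ is active, the entries of $x'$ sum to at most $\beta-1$. Let $I^*$ be the $j$-component of $h$ among the rows $i\le h$ that are active under $x'$.

Clearly $I\subseteq I^*$. By Lemma 3.1, the rows of $I^*$ have the same remaining demands under $x$ and $x'$. They are therefore active under $x$, and $I^*=I$. So $(j,h,x')$ determines the state, and there are at most $n(m+1)^\beta$ states. □

### 3.2. Arbitrary demands

For rational $0<\varepsilon\le1$ define

$$B=B(\varepsilon)=\Big\lceil\frac{10}{\varepsilon}\ln\frac{50}{\varepsilon^2}\Big\rceil .$$

The following algorithm rounds a rational vector $x\ge0$. Each row starts with a reserve of $B$ units. A column is more likely to be rounded up when one of its rows has little reserve left.

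**ALGORITHM 3.3.**

```
begin λ := ε/5; S_i := B for all i;
      for j := m step -1 to 1
      do ξ := x_j - ⌊x_j⌋;
         if ξ > 1/(1+λ) then ζ := 1
         else σ_j := min{S_i | a_ij = 1};   (∞ for a zero column)
              q_j := min{1, (1+λ)(1+λ+4/σ_j)ξ};
              draw U_j uniformly from [0,1);
              if U_j < q_j then ζ := 1 else ζ := 0 fi;
              S_i := S_i + ζ - ξ for all i with a_ij = 1
         fi;
         z_j := ⌊x_j⌋ + ζ
      od
end
```

The proof of the next theorem is deferred to the Appendix.

**THEOREM 3.4.** *If $A$ is totally balanced, then the output $z$ of Algorithm 3.3 satisfies $\mathbf E z_j\le(1+\varepsilon)x_j$ for all $j$. Moreover, in every outcome $\lfloor x\rfloor\le z\le\lceil x\rceil$ and*

$$(Az)_i>(Ax)_i-B\qquad(i=1,\dots,n).$$

Since $B$ does not depend on the matrix, the shortages left by the rounding can be filled optimally in polynomial time.

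**THEOREM 3.5.** *For each fixed $\varepsilon>0$ there is a randomized polynomial time algorithm for (1.1) with a totally-balanced matrix that always returns a feasible solution and has expected cost at most*

$$(1+\varepsilon)\mathrm{LP}+\mathrm{OPT}\le(2+\varepsilon)\mathrm{OPT}.$$

**PROOF.** We may assume that $\varepsilon\le1$ is rational. Round an optimal solution of the relaxation by Algorithm 3.3. The result $z$ satisfies $z\le u$ and has expected cost at most $(1+\varepsilon)\mathrm{LP}$.

Consider the problem with demands $(b-Az)^+$ and upper bounds $u-z$. Its demands are less than $B$, so Theorem 3.2 solves it in polynomial time. If $x^*$ is optimal for (1.1), then $(x^*-z)^+$ is feasible for this problem. Its optimal value is therefore at most OPT. Add its optimal solution to $z$. □

### 3.3. Tree matrices

On a tree we can divide the columns in two and enumerate the ways of sharing the demands between the halves. Approximate profiles of this kind were used for unsplittable flow on a path by BANSAL, CHAKRABARTI, EPSTEIN & SCHIEBER [3].

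For a subset $X$ of an ordered list of columns, let $X(k)$ be the number of its members among the first $k$ columns, and let $c(X)$ be its cost.

**LEMMA 3.6.** *Let a list of at most $M$ columns be partitioned into $K$ classes, such that costs within a class differ by a factor of at most two. Let $0<\delta\le1$. One can enumerate a family of at most $(M+1)^{K(2+1/\delta)}$ integer functions with the following property. For every subset $X$ there are a function $g$ in the family and a set $X'\supseteq X$ with*

$$c(X')\le(1+2\delta)c(X),\qquad X(k)\le g(k)\le X'(k)\quad\text{for all }k.$$

**PROOF.** It suffices to treat the part of $X$ in one class $C$ and then add the functions over the classes. So let $X\subseteq C$ and put $s=\lfloor\delta|X|\rfloor$.

Form $X'$ by adding the first $s$ members of $C\setminus X$, or all of them if there are fewer. This costs at most $2\delta c(X)$, and $X'(k)=\min\{C(k),X(k)+s\}$.

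Let $Y$ consist of the members of $X$ with ranks $1,\ 1+(s+1),\ 1+2(s+1),\dots$ in $X$. Then $Y(k)=\lceil X(k)/(s+1)\rceil$, so

$$g(k)=\min\{C(k),(s+1)Y(k)\}$$

lies between $X(k)$ and $X'(k)$. This function is determined by $s\le M$ and by $Y$, and $|Y|\le\lceil1/\delta\rceil$. □

**THEOREM 3.7.** *Let $A$ be a tree matrix, let $M=2+\sum_j\min(u_j,\beta)$ and let $0<\varepsilon\le1$. A solution of (1.1) with cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time*

$$M^{O(\varepsilon^{-1}\log^2M\,\log(M/\varepsilon))}$$

*times a polynomial in the input length. In particular, fault-tolerant plant location on trees has a quasi-polynomial time approximation scheme.*

**PROOF.** Replace column $j$ by $\min(u_j,\beta)$ copies with (0,1)-variables. Try every possibility, including zero, for the largest cost $c^*$ used in an optimal solution. Delete the columns with cost above $c^*$. Select all columns with cost at most $\varepsilon c^*/(2M)$ and reduce the demands accordingly. For the correct $c^*$ this costs at most $\varepsilon\mathrm{OPT}/2$. The other columns fall into $K=O(\log(M/\varepsilon))$ classes as in Lemma 3.6.

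Put $H=\lceil\log_{3/2}M\rceil$ and $\delta=\varepsilon/(8H)$. We proceed recursively, solving a problem with at most one column by inspection.

For a larger problem, choose a vertex $o$ such that no component of $T-o$ holds more than half of the columns. Distribute these components, and the individual columns located at $o$, over two sides with at most two thirds of the columns each. A row goes to the side of its component, and rows at $o$ go to side 1.

Order the columns of each side by nonincreasing $r_j-d(o,s_j)$. A path between the sides passes through $o$. By (2.2), row $i$ therefore contains an initial segment of the opposite list, say of length $k_i$.

Enumerate all pairs $g_1,g_2$ of functions given by Lemma 3.6 for the two lists. For a row $i$ of side 1, require $g_2(k_i)$ units from the columns of side 2 and $(b_i-g_2(k_i))^+$ units from the columns of side 1. Treat the rows of side 2 symmetrically. This gives two problems with tree matrices, and the union of feasible solutions to them is feasible. Solve both recursively and keep the cheapest feasible union over all pairs.

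Let $X_1\cup X_2$ be an optimal solution, split by side, and take $g_1,X_1',g_2,X_2'$ from Lemma 3.6. Consider a row $i$ of side 1. It receives at least $g_2(k_i)$ units from $X_2'$, and at least $b_i-X_2(k_i)\ge b_i-g_2(k_i)$ units from $X_1'$. The same holds with the sides exchanged. So $X_1'$ and $X_2'$ are feasible for the two problems.

Each level of the recursion thus loses a factor of at most $1+2\delta$. There are at most $H$ levels, and $(1+2\delta)^H\le e^{\varepsilon/4}\le1+\varepsilon/2$. The number of recursive calls is $(M+1)^{O(KH/\delta)}$, which gives the time bound. □

## 4. HARD EXAMPLES

### 4.1. The multiple covering problem

A *spider* consists of paths, called legs, with one common endpoint, called the center. Take positive integers $N,k,q,L$ and maps $\alpha_\ell:\{1,\dots,N\}\to\{1,\dots,q\}$ for $\ell=1,\dots,L$. Form a spider with $L$ legs, each consisting of $2(N+q)$ edges of length one.

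- Client $(\ell,h)$, for $h=1,\dots,N+q$, lies on leg $\ell$ at distance $2h$ from the center.
- Facility $t$, for $t=1,\dots,N$, lies at the center and has radius $2t$. It covers the clients with $h\le t$. Its variable is $x_t$.
- Facility $(\ell,t)$ lies on leg $\ell$ at distance $N+\alpha_\ell(t)+t+1$ from the center and has radius $N+\alpha_\ell(t)-t-1$. It covers the clients $(\ell,h)$ with $t<h\le N+\alpha_\ell(t)$. Its variable is $y_{\ell t}$.

The *inner* clients are those with $h\le N+1$. They have demand $k$. Inner client $(\ell,h)$ is covered $\sum_{t\ge h}x_t+\sum_{t<h}y_{\ell t}$ times. Subtracting consecutive expressions shows that all inner demands are met with equality if and only if

$$(4.1)\qquad \sum_tx_t=k\quad\text{and}\quad y_{\ell t}=x_t\ \text{ for all }\ell,t.$$

In that case client $(\ell,N+s)$ is covered $\sum_{t:\alpha_\ell(t)\ge s}x_t$ times.

We shall declare some clients *counted*, and let the cost of a facility be the number of counted clients it covers. A feasible solution then costs at least the total demand of the counted clients. It attains this bound exactly when their demands are met with equality.

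**THEOREM 4.1.** *The following statements hold both for (0,1)-variables and for variables without upper bounds.*

*(a) The multiple covering problem is strongly NP-hard on spiders with three legs.*

*(b) Assume SETH. For fixed $\beta\ge2$ and $\eta>0$, the problem on spiders with demands at most $\beta$ cannot be solved in time $O((n+m)^{\beta-\eta})$.*

**PROOF.** (a) In 3-dimensional matching, which is NP-complete [8], we are given $N\ge q$ triples $(\alpha_1(t),\alpha_2(t),\alpha_3(t))$ in $\{1,\dots,q\}^3$. We must choose $q$ of them so that each value occurs once in each coordinate.

Take $L=3$ and $k=q$. Give client $(\ell,N+s)$ the demand $q-s+1$, and count all clients. The cost bound is attained if and only if there is a solution of (4.1) with

$$\sum_{t:\alpha_\ell(t)=s}x_t=1\qquad\text{for all }\ell,s.$$

This says that a matching exists. All numbers are polynomially bounded.

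(b) We use the reduction from satisfiability to set covering of PĂTRAŞCU & WILLIAMS [13]. Divide the $\nu$ variables of a formula in conjunctive normal form into $\beta$ nearly equal groups. Let $t$ range over the $N\le\beta2^{\lceil\nu/\beta\rceil}$ assignments to single groups.

There is a leg for each clause and for each group. Put $\alpha_\ell(t)=2$ if $t$ satisfies clause $\ell$ or is an assignment to group $\ell$, and $\alpha_\ell(t)=1$ otherwise. Take $q=2$ and $k=\beta$, give the clients $(\ell,N+2)$ demand one, and count only the inner clients.

By (4.1), the cost bound is attained if and only if one assignment can be chosen for each group so that all clauses are satisfied. Since $n+m=O(LN)$, the stated running time would decide satisfiability in time $2^{(1-\eta')\nu}$ times a polynomial, with $\eta'=\min(\eta/\beta,1/2)$. This contradicts SETH. □

Three legs are necessary in (a), unless P = NP. On a path the columns have consecutive ones, so the matrix is totally unimodular.

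### 4.2. The fault-tolerant plant location problem

**THEOREM 4.2.** *The fault-tolerant plant location and p-median problems on trees are strongly NP-hard, even if all clients have the same demand and weight one. In the plant location problem all opening costs may also be equal.*

**PROOF.** Take the instance of Theorem 4.1(a), with matrix $A$, demands $b$ and $m=4N$ columns, and now write $x$ for the vector of all its variables. It is NP-complete to decide whether $Ax=b$ has a (0,1)-solution, and every such solution has $4q$ ones.

Put $R=3+\max_jr_j$. All clients of the new instance have demand $\beta=2m$. A *depot* is a vertex with a client of weight $W$, joined to $\beta$ new leaves that are sites. Extend the spider as follows.

- For each column $j$, join a new site $f_j$ to $s_j$ by an edge of length $R-r_j$. Then $a_{ij}=1$ if and only if $d(v_i,f_j)\le R$.
- At each $v_i$ put a client of weight two, and join a depot to $v_i$ by an edge of length $R-1$. In this depot $b_i$ leaf edges have length two and the others have length one.
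- Join a new vertex $f_j'$ to each $f_j$ by an edge of length $R$, and put a client of weight $\gamma_j$ at $f_j'$. Join a depot to $f_j'$ by an edge of length $R$. All its leaf edges have length one.

There are no other sites. Define

$$\lambda_j=\sum_i\big(a_{ij}+2(R-d(v_i,f_j))^+\big),\qquad \Gamma=1+\max_j\lambda_j,\qquad \gamma_j=\Gamma-\lambda_j .$$

In the plant location problem every site costs $\Gamma$. In the median problem, $p$ is the number of depot sites plus $4q$.

The client of a depot is within distance two of its own $\beta$ sites and at distance at least three from all others. Closing any of its own sites therefore raises its cost by at least $W$. Choose a polynomially bounded $W$ that exceeds the largest possible total of the opening costs and the costs of the non-depot clients. Then every optimal solution opens all depot sites. Assume this, and let $x_j$ indicate whether $f_j$ is open.

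The client at $f_j'$ pays $\gamma_j(\beta(R+1)-x_j)$.

The client at $v_i$ pays $2\sum_{t\ge0}(\beta-N_i(t))^+$, where $t$ runs over the integers and $N_i(t)$ counts the open sites within distance $t$. For $t<R$ only sites $f_j$ are counted, so $N_i(t)\le\beta$. Further, $N_i(R)=\beta-b_i+(Ax)_i$, and $N_i(t)\ge\beta$ for $t>R$. Hence this client pays

$$2\beta R-2\sum_j(R-d(v_i,f_j))^+x_j+2\big(b_i-(Ax)_i\big)^+ .$$

Since $2y^+=|y|+y$, the total transportation cost is a computable constant plus

$$\sum_i|b_i-(Ax)_i|-\Gamma\sum_jx_j .$$

The last term is cancelled by the opening costs in the plant location problem, and it is constant in the median problem. In either case the optimal value decides whether $Ax=b$ is solvable.

Finally, replace each client of weight $w$ by $w$ clients of weight one, on new pendant edges of length one. This adds a constant to the objective. □

### 4.3. Totally-balanced matrices

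The next matrix is that of a complete bipartite graph with four-cycles attached along its edges. Such graphs were used by BRAULT-BARON, CAPELLI & MENGEL [5] to prove lower bounds on width parameters.

**THEOREM 4.3.** *There is a constant $\eta>0$ such that approximating (1.1) within a factor $1+\eta$ is NP-hard for totally-balanced matrices. This holds for (0,1)-variables and for unbounded variables, with all costs and demands in $\{1,N\}$ for a polynomially bounded $N$.*

**PROOF.** Let $G=(V,E)$ be a cubic graph with vertex cover number $\tau$, and put $N=|V||E|$. There is a variable $x_v$ with cost $N$ for each vertex $v$. There is a variable $y_{vfk}$ with cost one for each edge $f$, each endpoint $v$ of $f$ and each $k=1,\dots,N$. The constraints are

$$(4.2)\qquad x_v+y_{vfk}\ge1\qquad(f\in E,\ v\in f,\ k=1,\dots,N),$$

$$(4.3)\qquad \sum_{v\in V}x_v+\sum_{v\in f}\sum_{k=1}^Ny_{vfk}\ge N\qquad(f\in E).$$

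Put the $y$-columns first and the rows (4.2) first, and suppose that the premise of (2.1) holds. If $j$ is a $y$-column, then $i$ and $i'$ are its only two rows, and $j'$ is an $x$-column. If $j$ is an $x$-column, then so is $j'$, and both rows are of type (4.3). In either case $i'$ is of type (4.3) and contains $j'$. So the matrix is totally balanced.

Given a minimum vertex cover, set its $x$-variables to one. For each edge $f$, choose an endpoint $v$ such that the other endpoint is in the cover, and set all $y_{vfk}$ to one. This shows that $\mathrm{OPT}\le N(|E|+\tau)$.

Conversely, take a feasible solution with cost $Z$. Put $X=\sum_vx_v$, and let $F$ be the set of edges with $x_v=0$ at both endpoints. We obtain a vertex cover of size $\tau'\le X+|F|$. The $y$-variables of an edge sum to at least $2N$ if the edge is in $F$, and to at least $N-X$ otherwise. Therefore

$$Z\ge NX+N|E|+N|F|-X|E|\ge N|E|+(N-|E|)\tau' .$$

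If $Z\le(1+\eta)\mathrm{OPT}$, then $|E|\le3\tau$ gives $(1-1/|V|)\tau'\le(1+4\eta)\tau$. By ALIMONTI & KANN [2], it is NP-hard to approximate vertex cover in cubic graphs within some constant factor greater than one. The theorem follows. □

## 5. THE DUAL PROBLEM

In this section there are no upper bounds. The dual of the relaxation of (1.1) is

$$(5.1)\qquad\max\{\,yb\mid yA\le c,\ y\ge0\,\}.$$

Suppose that client $i$ of the covering problem is charged $b_iy_i$, where $y$ is optimal in (5.1). By weak duality, no group of clients pays more than it would cost to meet the demands of that group alone. For unit demands these charges recover the entire cost [11]. In general they recover the fraction LP/OPT.

**THEOREM 5.1.** *Let $A$ be totally balanced, and let (1.1) be feasible and have no upper bounds. There is a function $\eta(\beta_0)=O(\sqrt{\log\beta_0/\beta_0})$, defined for $\beta_0\ge2$ and independent of the instance, such that the following hold.*

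*(a) $\mathrm{OPT}\le\frac{13}{4}\mathrm{LP}$.*

*(b) If every demand is at least $\beta_0$, then $\mathrm{OPT}\le(1+\eta(\beta_0))\mathrm{LP}$.*

*(c) If every demand is one or at least $\beta_0$, then $\mathrm{OPT}\le\big(\frac e{e-1}+\eta(\beta_0)\big)\mathrm{LP}$.*

*(d) For every $\beta_0$ there are multiple covering problems on trees, with demands as in (c), for which OPT/LP exceeds any given number below $e/(e-1)$.*

We need a lemma on completing a random sample. It spends a fixed amount of probability greedily, as in the threshold method of ALAEI [1].

**LEMMA 5.2.** *Let $\Pi$ contain each column of a totally-balanced matrix independently with probability $\xi\in(0,1)$. Let $b$ be a positive integer and let $\mu>0$. Put $\gamma=1$ if $b=1$ and $\gamma=\frac12$ otherwise, and put*

$$\kappa=\frac{\gamma\,2^{b-1}}{e^{\gamma\mu}-1}.$$

*There is a random set $Y$ with $\Pr(j\in Y)\le\kappa\xi$ for all $j$, such that almost surely every row with at least $\mu/\xi+b$ ones contains at least $b$ columns of $\Pi\cup Y$.*

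**PROOF.** Reveal the columns from last to first, and put $f=\min\{1,\kappa\xi/(1-\xi)\}$. Just before column $j$, let $E_i$ be the event that row $i$ has received fewer than $b$ columns of $\Pi\cup Y$.

By (2.1), the events $E_i$ with $a_{ij}=1$ form a chain. Using additional independent randomness, insert into this chain an event $F_j$ of probability $f$. Put $j$ in $Y$ if $F_j$ occurs and $j\notin\Pi$. Since $F_j$ is independent of the event $j\in\Pi$, we have $\Pr(j\in Y)\le\kappa\xi$.

Fix a row $i$. Give it the potential $2^{D-1}$ if it still lacks $D\ge1$ columns, and zero otherwise. Receiving a column on $E_i$ lowers the potential by at least one, and by at least a fraction $\gamma$. Let $\Phi$ be the expected potential.

If $\Pr(E_i)>f$ at a column $j$ of the row, then $F_j\subseteq E_i$, and $\Phi$ drops by at least $\gamma\xi\Phi+\kappa\xi$. So $\Phi+\kappa/\gamma$ is multiplied by at most $1-\gamma\xi\le e^{-\gamma\xi}$. This quantity starts at $e^{\gamma\mu}\kappa/\gamma$ and never falls below $\kappa/\gamma$. Hence there are at most $\mu/\xi$ such columns.

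The event $E_i$ only shrinks. At every subsequent column $j$ of the row we therefore have $E_i\subseteq F_j$ up to a null set, and the row receives $j$ whenever it is still short. After $b$ of these columns it is satisfied. □

**PROOF OF THEOREM 5.1.** Let $x$ be a rational optimal solution of the relaxation. Take a large integer $Q$ such that $Qx$ is integer, and replace column $j$ by $Qx_j$ copies. A row with demand $b$ now has at least $Qb$ ones, and all copies together cost $Q\cdot\mathrm{LP}$.

(a) Take $\xi=5/(2Q)$. For each positive demand value $b$, apply Lemma 5.2 with the same $\Pi$ and with $\mu=(5/2-\xi)b$. The union of $\Pi$ and all the sets $Y$ is feasible. Bounding its expected cost and letting $Q\to\infty$, we obtain

$$\mathrm{OPT}\le\frac52\Big(1+\frac1{e^{5/2}-1}+\sum_{b\ge2}\frac{2^{b-2}}{e^{5b/4}-1}\Big)\mathrm{LP}.$$

The first term of the series is $1/(e^{5/2}-1)<0.0895$, and successive terms have ratio at most $2e^{-5/4}<0.574$. So the expression in parentheses is less than $1.3$.

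(b) Apply Algorithm 3.3 with the value $(1+B/\beta_0)/Q$ for every copy. A row with $b_i\ge\beta_0$ is covered more than $(1+B/\beta_0)b_i-B\ge b_i$ times. The expected cost is at most $(1+\varepsilon)(1+B/\beta_0)\mathrm{LP}$. Choose $\varepsilon$ of order $\sqrt{\log\beta_0/\beta_0}$, and call the resulting factor $1+\eta(\beta_0)$.

(c) Run the algorithm as in (b). For large $Q$ every copy draws a number $U_j$, and the output contains the independent sample $\Pi=\{j\mid U_j<1/Q\}$. Apply Lemma 5.2 to this sample with $\xi=1/Q$, $b=1$ and $\mu=1-1/Q$. Adding $Y$ covers the rows with demand one. As $Q\to\infty$, the bound on the expected cost of $Y$ tends to $\mathrm{LP}/(e-1)$.

(d) Take $k\ge2$ and $\beta\ge\beta_0$, and put $D=k\beta$ and $\theta=1-1/k$. Consider the complete $D$-ary tree of depth $k$, in which the edges entering depth $i$ have length $2^{k-i}$. Each vertex of depth $i\ge1$ is a site with radius $2^{k-i}$ and cost $\theta^{k-i}D^{-i}$. It covers exactly its parent, itself and its descendants. Leaves have demand one and all other vertices have demand $\beta$.

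Setting every variable to $1/k$ is feasible in the relaxation, so $\mathrm{LP}\le1-\theta^k$.

Now take an integer solution with cost $Z$. Let $a_i$ be the average of its variables at depth $i$, and put $a=\sum_ia_i$. Then $Z=\sum_i\theta^{k-i}a_i\ge a/e$. Call a vertex *bare* if no facility is open at it or at any of its ancestors. Let $p_i$ be the fraction of bare vertices at depth $i$, so that $p_0=1$ and $p_k=0$.

The children of bare vertices contribute at least $p_{i-1}-p_i$ to $a_i$. The children of any other vertex of depth $i-1$ carry at least $\beta$ facilities, less the number on the path from the root to that vertex. Averaged over all vertices of depth $i-1$, the number on this path is at most $a$. Hence

$$a_i\ge p_{i-1}-p_i+\frac{1-p_{i-1}}k-\frac aD=\frac1k+\theta p_{i-1}-p_i-\frac aD .$$

Multiply by $\theta^{k-i}$ and sum over $i$. This gives $Z\ge(1-\theta^k)+\theta^k-a/\beta$, and so $Z\ge1/(1+e/\beta)$. Now let $k$ and $\beta$ tend to infinity. □

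## APPENDIX

We prove Theorem 3.4. The integer parts of $x$ can be ignored. A column with fractional part above $1/(1+\lambda)$ is rounded up, which costs a factor of at most $1+\lambda$ and harms no row. Such columns do not affect the reserves, so we delete them. We may thus assume that $0\le x_j\le1/(1+\lambda)$ for all $j$.

Just before column $j$ is treated, the reserve of row $i$ is

$$S_i=B+\sum_{k>j}a_{ik}z_k-\mu_{ij},\qquad\text{where }\ \mu_{ij}=\sum_{k>j}a_{ik}x_k .$$

We use the decreasing function $\psi(s)=s^{-2}e^{-\lambda s}$ on $s>0$.

**LEMMA 1.** *The reserves remain positive. Just before column $j$,*

$$\mathbf E\,\psi(S_i)\le\psi(B)\,e^{-\lambda^2\mu_{ij}}\qquad(i=1,\dots,n).$$

**PROOF.** Condition on a history before column $j$ in which all reserves are positive. Let $a_{ij}=1$, and write $s=S_i\ge\sigma_j$ and $\xi=x_j$. It suffices to show that the new reserve is positive, and that its expected $\psi$-value is at most $e^{-\lambda^2\xi}\psi(s)$.

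*Case 1: $q_j=1$.* The new reserve is $s+1-\xi\ge s+\lambda\xi$, and both claims follow.

*Case 2: $q_j<1$.* Then $\xi<\sigma_j/4$, so $s'=s-\xi\ge s/2>0$. The new reserve is $s'$ or $s'+1$. Put $a=\lambda+2/s'$. Since $a\le\lambda+4/\sigma_j$, we have $q_j\ge(1+\lambda)(1+a)\xi$.

The derivative of $-\ln\psi$ is at most $a$ on $[s',s]$, so $\psi(s')\le e^{a\xi}\psi(s)$. Also

$$\frac{\psi(s')}{\psi(s'+1)}=e^\lambda\Big(1+\frac1{s'}\Big)^2\ge1+a .$$

The expected new value of $\psi$ is therefore at most

$$\psi(s')\Big(1-\frac{q_ja}{1+a}\Big)\le\psi(s)\,e^{a\xi-(1+\lambda)a\xi}\le\psi(s)\,e^{-\lambda^2\xi}.\qquad\square$$

A column may lie in arbitrarily many rows, so a union bound over all of them would not control $\sigma_j$. The chain property lets us use one row for each possible number of selected columns.

**LEMMA 2.** *For every $j$ and $0<t\le B/2$ we have $\Pr(\sigma_j\le t)\le(t/B)^2$.*

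**PROOF.** For an integer $r\ge0$, let $i(r)$ be the first row $i$ containing $j$ with $\mu_{ij}\ge B+r-t$, if there is one. These rows do not depend on the random choices.

Suppose that $\sigma_j\le t$. Then some row $i$ containing $j$ has $S_i\le t$. Let $r=\sum_{k>j}a_{ik}z_k$. We have $\mu_{ij}\ge B+r-t$, so $i(r)$ exists and $i(r)\le i$. By (2.1), every column after $j$ in row $i(r)$ is also in row $i$. Row $i(r)$ has therefore received at most $r$ columns, and $S_{i(r)}\le t$.

By Markov's inequality, Lemma 1 and $\mu_{i(r)j}\ge r$,

$$\Pr(\sigma_j\le t)\le\frac{\psi(B)}{\psi(t)}\sum_{r\ge0}e^{-\lambda^2r}\le\Big(\frac tB\Big)^2e^{-\lambda B/2}\,\frac2{\lambda^2}.$$

Since $B\ge(2/\lambda)\ln(2/\lambda^2)$, this is at most $(t/B)^2$. □

**PROOF OF THEOREM 3.4.** The final reserves are positive by Lemma 1, so $(Az)_i>(Ax)_i-B$ for all $i$. If $x_j=0$ then $q_j=0$, so $z\le\lceil x\rceil$. By Lemma 2,

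$$\mathbf E\,\frac1{\sigma_j}=\int_0^\infty\Pr(\sigma_j\le t)\,\frac{dt}{t^2}\le\frac1{2B}+\frac2B=\frac5{2B}.$$

We have $\lambda\le1/5$ and $B\ge5/\lambda$. Hence

$$\mathbf Ez_j=\mathbf Eq_j\le(1+\lambda)\Big(1+\lambda+\frac{10}B\Big)x_j\le(1+\lambda)(1+3\lambda)x_j\le(1+\varepsilon)x_j .\qquad\square$$
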